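# Horizon-free task hierarchies for variable-reward transfer

Claude

*Autonomous unpublished manuscript*

**Abstract** In variable-reward transfer, an agent caches policies for one set of dynamics and reuses them when the reward changes. Flat caches can need exponentially many policies. We ask how much can be saved by caching subtask policies instead. We prove that every communicating semi-Markov decision process with $N$ states and at most $A$ actions per state has a reward-independent task hierarchy of size
$$(A/\gamma)^{O(1)}\,N^{O(\sqrt{\log (N/\gamma)})}$$
from which a $\gamma$-optimal policy for any reward can be assembled bottom-up. The bound does not depend on the number of reward features, the transition probabilities, the diameter or the mixing time. Flat caches at constant accuracy, and hierarchies that are exactly optimal, both need size $2^{\Omega(N)}$. As a consequence, the normalized optimal value of any discounted process can be approximated within the same bound using only maxima and positive linear combinations of rewards, whatever the discount factor.

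**Keywords** Hierarchical reinforcement learning · Transfer learning · Policy caches · Dynamic programming

## 1 Introduction

Mehta et al. (2008) study families of semi-Markov decision processes (SMDPs) with common dynamics and varying rewards. Their bound on a cache of flat policies is exponential in the number of reward features. Their experiments suggest that caches of subtask policies transfer much better. The hierarchical method relies on *result distribution invariance* (RDI): all policies for a subtask must end in the same distribution over states. Each subtask can then be optimized without regard to its caller. In their footnote 5, they ask whether a hierarchy can always be designed to satisfy RDI.

This is a question about size, since a hierarchy consisting of a root alone satisfies RDI trivially. Two general constructions are available. One stores exponentially many flat policies. The other unrolls value iteration and grows with the horizon, which is not bounded by any function of the number of states. We know of no published subexponential bound that is free of the horizon.

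We give such a bound for arbitrary communicating dynamics. For $A$ and $1/\gamma$ polynomial in $N$, the size is $N^{O(\sqrt{\log N})}$. The hierarchy is built from the action models alone, so it covers every distribution over rewards without any training tasks. Our subtasks satisfy RDI with respect to a fixed start distribution. This is weaker than invariance from each start state separately, but it suffices to make recursive and hierarchical optimality coincide.

The proof eliminates the states of an optimal policy's Markov chain in logarithmically many levels. A subtask must remember one state and one probability for each level. At $\log N$ bits per level, this leads to $N^{O(\log N)}$ subtasks. We reduce both costs. A small perturbation of the actions confines the state to a short, reward-independent list at most levels. A race between two short counters replaces the precise probability.

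Section 2 defines the problem and shows that both hierarchy and approximation are needed. Section 3 describes and analyzes the construction. Section 4 discusses related work, and Sect. 5 concludes.

## 2 Variable-reward transfer with cached hierarchies

### 2.1 Average-reward SMDPs

Fix states $1,\dots,N$ with $N\ge2$, at most $A$ actions per state, transition probabilities $P(s'|s,a)$, and expected durations $T(s,a)>0$. We assume that the dynamics are *communicating*: every state can be reached from every other. A task is a reward function with $0\le R(s,a)/T(s,a)\le1$. Any reward can be put in this form by subtracting a multiple of $T$ and scaling, so errors are measured relative to the range of the reward rates.

A *flow* $\nu$ is a nonnegative vector indexed by state–action pairs. Its reward $R(\nu)$ and duration $T(\nu)$ are defined by linearity. With $e_s$ the unit vector at $s$, its *displacement* is
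$$\partial\nu=\sum_{s,a}\nu(s,a)\big(P(\cdot|s,a)-e_s\big).$$

For each task, there are an optimal gain $\rho$ and a bias $h$ such that
$$\mathrm{loss}(s,a)=h(s)-R(s,a)+\rho T(s,a)-\sum_{s'}P(s'|s,a)h(s')$$
is nonnegative, and vanishes on the actions of some deterministic policy $\pi$ (Puterman 1994). We extend the loss linearly to flows. If $\nu\neq0$ and $\partial\nu=0$, then
$$R(\nu)/T(\nu)=\rho-\mathrm{loss}(\nu)/T(\nu).\tag{1}$$

### 2.2 Hierarchical covering problem

**Definition 1** A *cached hierarchy* is a finite acyclic task graph whose leaves are the state–action pairs, each with its own displacement. Every composite subtask $\tau$ has a displacement $x_\tau$ and a nonempty cache. A cache entry gives call counts $n_j\ge0$ to the children of $\tau$ such that
$$x_\tau=\sum_j n_jx_j .$$
The root has displacement zero, and each of its entries calls some leaf. The *size* is the number of leaves plus the number of cache entries.

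A *hierarchical policy* selects one entry for each subtask. This defines flows $\nu_\tau=\sum_jn_j\nu_j$ with $\partial\nu_\tau=x_\tau$. Any hierarchy satisfying RDI gives such a structure, after splitting subtasks by start state. In the other direction, the entries can be executed as local policies with randomized termination.

**Lemma 1** *After rescaling the subtasks, each entry has a stationary local policy with the following property. Under any hierarchical policy, a composite subtask $\tau$ started from the uniform distribution $p$ has flow $\nu_\tau$ and result distribution $p+x_\tau$.*

*Proof* Scale each composite displacement so that $q_\tau=p+x_\tau$ is strictly positive, and adjust the call counts accordingly. Write $p_j,q_j$ for the start and result distributions of child $j$. For a leaf, these are $e_s$ and $P(\cdot|s,a)$. Put
$$z=p+\sum_jn_jq_j=q_\tau+\sum_jn_jp_j .$$
In state $s$, stop with probability $q_\tau(s)/z(s)$, and call $j$ with probability $n_jp_j(s)/z(s)$. Let $\Pi$ be the transition matrix between successive decisions. By induction, $z=p+z\Pi$. All row sums of $\Pi$ are below one, so $z$ gives the expected numbers of decisions in each state. Hence child $j$ is called $n_j$ times on average, with start distribution $p_j$, and the result distribution is $q_\tau$. □

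Repeating the root from a uniformly random state therefore yields expected reward per expected time $R(\nu_{\rm root})/T(\nu_{\rm root})$. We call this the gain of the hierarchical policy.

**Definition 2** A cached hierarchy is a *$\gamma$-cover* if, for every task, it has a hierarchical policy of gain at least $\rho-\gamma$.

Algorithm 1 retrieves a policy. Subtasks share only the trial gain $\rho'$. Since call counts are nonnegative, $V_{\rm root}\ge0$ exactly when some hierarchical policy has gain at least $\rho'$. Bisection thus finds a $2\gamma$-optimal policy in a $\gamma$-cover after $O(\log(1/\gamma))$ passes.

**Algorithm 1** One retrieval pass

```
1: V(s,a) ← R(s,a) − ρ′T(s,a) for every leaf
2: for each composite subtask τ, children first do
3:    select the entry n that maximizes Σ_j n_j V_j
4:    V_τ ← Σ_j n_j V_j
5: end for
```

### 2.3 Flat caches and exact hierarchies

**Theorem 1** *For infinitely many $N$, there are communicating dynamics with $O(1)$ actions per state, and a distribution over tasks, for which the following hold.*

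*(a) A flat cache that is $1/4$-optimal on half of the tasks has size $2^{\Omega(N)}$.*

*(b) A cached hierarchy that is exactly optimal on half of the tasks has size $2^{\Omega(N)}$.*

*Proof* Take a regular graph of constant degree on $K=N/2$ vertices in which every set $B$ of at most $K/2$ vertices has at least $c|B|$ neighbors outside it, for a constant $c>0$ (Hoory et al. 2006). A state is a vertex together with a bit. An action chooses a bit for each neighbor and moves, in unit time, to a uniformly random neighbor with its chosen bit. For uniform $\alpha\in\{0,1\}^K$, the task pays one at the states $(x,\alpha_x)$ and zero elsewhere. The optimal gain is one.

(a) A fixed policy spends a fraction $1/K$ of its time at each vertex. Its gain is a sum of $K$ independent variables in $[0,1/K]$, and has mean $1/2$. By Hoeffding's inequality, it reaches $3/4$ with probability at most $e^{-K/8}$.

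(b) Add up each cache entry one child at a time. A hierarchy of size $Z$ has at most $Z^2$ leaves and partial sums, each with a fixed displacement. An optimal root flow starts and ends only at rewarded states, and it acts at every vertex. Descend from it, always taking the summand that acts at more vertices. We reach a partial sum that acts at between $K/4$ and $K/2$ vertices.

Its displacement vanishes on unrewarded states and is positive at $(x,\alpha_x)$ for at least $cK/4$ outside neighbors $x$. A fixed displacement has this property for at most a $2^{-cK/4}$ fraction of the tasks. Hence $Z^22^{-cK/4}\ge1/2$. □

## 3 A hierarchy for all rewards

### 3.1 Description of the hierarchy

Let $0<\gamma\le1/2$, and put
$$\lambda=\log_2(N/\gamma),\quad b=2^{\lceil\sqrt\lambda\rceil},\quad m=\lceil\log_bN\rceil,\quad \theta=\frac{\gamma}{7N^6},\quad\sigma=\frac{\theta}{2N}.$$

**Default flows.** For each ordered pair of states, fix the flow of a policy that travels from the first to the second in minimum expected time. Let $D(s,s')$ be the duration of the round trip. This is a metric. The round trip has displacement zero, so by (1) each of its halves has loss at most $D(s,s')$ in every task.

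For a vector $x$ with coordinate sum zero, define the transportation norm
$$\|x\|=\min\Big\{\sum n_{ss'}D(s,s'):\ n\ge0,\ x=\sum n_{ss'}(e_{s'}-e_s)\Big\}.$$
Combining the minimum-time flows gives a reward-independent *default flow* with displacement $x$ and loss at most $\|x\|$.

**Clusters and hubs.** A *cluster* is a connected component, for some $r\ge0$, of the graph that joins states at distance at most $r$. Any two clusters are nested or disjoint. The smallest cluster $\mathrm{cl}(s,s')$ containing $s$ and $s'$ has diameter at most $ND(s,s')$.

For $0\le p\le m$, call a cluster *$p$-large* if it has more than $b^{m-p}$ states. The maximal clusters that are not $p$-large partition the states into *$p$-cells*. For $p\ge1$, form a set $W_p$ of *hubs* by choosing one state from each minimal $p$-large cluster. These clusters are disjoint, so a $(p-1)$-cell contains at most $b$ members of $W_p$.

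**Perturbed actions.** The perturbed version of $(s,a)$ first executes $a$. If the outcome $s'$ differs from $s$, then with probability $\sigma$ it travels by the default policy to a uniformly random state of $\mathrm{cl}(s,s')$. Let $\phi(s,a)$ be its flow and $\tilde P(\cdot|s,a)$ its result distribution. Since $\tilde P\ge P/2$,
$$\mathrm{loss}\big(\phi(s,\pi(s))\big)\le\theta\sum_{s'}\tilde P(s'|s,\pi(s))D(s,s').\tag{2}$$
Its *tails* are the vectors $\sum_{s'>j}\tilde P(s'|s,a)(e_{s'}-e_s)$ for $0\le j\le N$. A vector is *simple* if it is a tail, the negative of a tail, or a difference $e_{s'}-e_s$.

**Levels.** There are $m$ stages. Stage $p$ consists of $2\lceil\sqrt\lambda\rceil+1$ *narrow* levels followed by one *wide* level. Number all levels $i=1,\dots,d$. Each has a width $n_i$ and candidate lists $C_i(s)$ with at most $n_i$ members:

- At a narrow level of stage $p$, $n_i=b$, and $C_i(s)$ is the part of $W_p$ in the $(p-1)$-cell of $s$.
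- At a wide level, $n_i=\lceil2N/\sigma\rceil$, and $C_i(s)$ contains all states.

For an integer $J$, set $\eta=2^{-J}$ and
$$U_i=2n_i^2J,\quad M_i=96U_i^2J,\quad t_d=N,\quad t_{i-1}=15JM_iU_it_i,\quad\epsilon_i=13\eta t_i .$$
Then $\log t_0=O(m\lambda+m\sqrt\lambda\log J)$. Since $m\le\lceil\sqrt\lambda\rceil$, taking $J=\lceil Cm\lambda\rceil$ for a large absolute constant $C$ gives
$$\epsilon_0\le\theta,\qquad n_i^2\eta\le1/13,\qquad t_0\le1/\eta=2^{O(m\lambda)}.\tag{3}$$

**Stacks.** An *expression* is a formal sum of vectors with coordinate sum zero, with zero terms omitted. Its *size* $|X|$ is the sum of the norms of its terms, so $\|X\|\le|X|$.

A *0-stack ending at $s$* is a single term $e_{s'}-e_s$. If $X$ is an $(i-1)$-stack ending at $s$, then $X$ is also an $i$-stack ending at $s$. In addition,
$$\frac r{M_i}(e_s-e_k)+\frac{r'}{M_i}\,z2^yX\tag{4}$$
is an *$i$-stack ending at $k$*, for any $k\in C_i(s)$, any integers $r,r',z\in[0,2M_i]$, and any integer $y$. An expression is *admissible* if it is a nonnegative combination of one stack and one simple vector.

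**Lemma 2** *There is a set $\mathcal N$ of $A\,2^{O(m\lambda)}$ vectors of norm at most one such that every admissible expression of size one is within $\eta$ of a member of $\mathcal N$.*

*Proof* Fix all the choices in a stack except the exponents $y$. There are $t_0^{O(1)}$ ways to do so. The stack then consists of at most $d+1$ fixed vectors, each multiplied by a power of two.

In an admissible expression of size one, delete the stack terms of norm below $\eta/(4d+4)$. Relative to the largest stack term, each remaining exponent has $O(J)$ possible values. This leaves $O(J)^{d+1}=t_0^{O(1)}$ possibilities up to scale. There are $O(AN^2)$ simple vectors. Round the sizes of the stack part and the simple part down to multiples of $\eta/4$. The total error is at most $3\eta/4$, and the count follows from (3). □

**Subtasks.** There is a subtask $(x,t)$ with displacement $x$ for every $x\in\mathcal N$ and $0\le t\le t_0+N$. We complete each entry below with the default flow for whatever displacement is missing. The cache of $(x,t)$ has:

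1. the empty entry;
2. the flow $\phi/\|\partial\phi\|$, for each perturbed action with $\partial\phi\ne0$;
3. if $t\ge1$, every combination of at most three subtasks $(x',t-1)$ with counts in $\{\eta,2\eta,\dots,1/\eta\}$.

The root has one entry for each perturbed action $\phi$ and each $x\in\mathcal N$. It consists of $\phi$ and $\|\partial\phi\|$ calls to $(x,t_0+N)$, completed in the same way. The total size is $A^4\,2^{O(m\lambda)}$.

### 3.2 Theoretical analysis

Fix a task. For each admissible expression $X$ of size one, fix $\hat X\in\mathcal N$ within $\eta$ of it. Let $L_t(X)$ be the least loss of the subtask $(\hat X,t)$, and extend $L_t$ by $L_t(\alpha X)=\alpha L_t(X)$ for $\alpha\ge0$. A single hierarchical policy attains all these minima.

**Lemma 3** *For admissible expressions, the following hold.*

*(a) $0\le L_{t+1}(X)\le L_t(X)\le\min\{|X|,\ \|X\|+\eta|X|\}$.*

*(b) $L_0(\partial\phi)\le\mathrm{loss}(\phi)+\eta\|\partial\phi\|$ for every perturbed action.*

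*(c) If $X=X_1+X_2+X_3$ as vectors, then*
$$L_{t+1}(X)\le\sum_jL_t(X_j)+4\eta\Big(|X|+\sum_j|X_j|\Big).$$

*Proof* Part (a) uses the empty entry and the entry that calls $(\hat X,t)$ once. Part (b) uses an entry of the second kind. If $|X|\le\eta\sum_j|X_j|$, then (c) follows from (a). Otherwise scale so that $|X|=1$, and round each $|X_j|<1/\eta$ down to a multiple of $\eta$. With these call counts, the missing displacement has norm at most $\eta+\eta\sum_j|X_j|+3\eta$. □

#### 3.2.1 An elimination order

The *rank* of a move from $s$ to $s'\neq s$ is the least $p$ for which $\mathrm{cl}(s,s')$ is $p$-large. It lies between $1$ and $m$. The *order* of a state is the least $p$ for which it belongs to $W_p$, or $\infty$ if there is none.

Run the perturbed actions of $\pi$, and attach a mark to the current state. After a move of rank $p$ to $s'$, the mark is $0$ if $s'$ has order at most $p$, and is $p$ otherwise. A self-loop keeps the mark. This gives a Markov chain on the pairs $(s,0)$ with $s$ of finite order and the pairs $(s,p)$ with $1\le p\le m$ and $p$ below the order of $s$.

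Let $\Omega$ be a recurrent class of this chain, so $|\Omega|\le N(m+1)\le N^2$. For $u\in\Omega$, the notations $e_u$, $D(u,\cdot)$ and $C_i(u)$ refer to the underlying state, which we call its *position*. For $u\in H\subseteq\Omega$, an *$H$-excursion* from $u$ runs until the next visit to $H$.

**Lemma 4** *Every nonempty $H_0\subseteq\Omega$ extends to a sequence $H_0\subseteq H_1\subseteq\dots\subseteq H_d=\Omega$ with the following properties for each $i\ge1$.*

*(a) The members of $H_i\setminus H_{i-1}$ that an $H_{i-1}$-excursion from $u$ can visit have distinct positions, all in $C_i(u)$.*

*(b) From $k\in H_i\setminus H_{i-1}$, the first visit to $H_i\setminus\{k\}$ is in $H_{i-1}$ with probability at least $1/n_i$.*

*Proof* Put $\Omega_0=H_0$. Obtain $\Omega_p^-$ from $\Omega_{p-1}$ by adding the members of $\Omega$ with mark $0$ and order $p$. Obtain $\Omega_p$ by further adding those with mark $p$. Then $\Omega_m=\Omega$.

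The narrow levels of stage $p$ interpolate between $\Omega_{p-1}$ and $\Omega_p^-$. A move between different $(p-1)$-cells has rank below $p$, and so lands in $\Omega_{p-1}$. This gives (a) for any interpolation.

For (b), work downward from $H=\Omega_p^-$. From $k\in H\setminus\Omega_{p-1}$, the first visit to $H\setminus\{k\}$ is either in $\Omega_{p-1}$ or at one of at most $b-1$ other hubs in the same cell. One of these outcomes has probability at least $1/b$. If it is such a hub, draw an arrow from $k$ to it. A loopless graph of out-degree at most one is 3-colorable. In each cell, remove the largest color class from $H$. No arrow joins two removed states, so (b) holds. The number of hubs left in each cell shrinks by a factor of $2/3$ or better, and none is left after $2\lceil\sqrt\lambda\rceil+1$ rounds.

The wide level goes from $\Omega_p^-$ to $\Omega_p$, and (a) is immediate. Every member of $\Omega$ with position in $W_p$ lies in $\Omega_p^-$. Consider a step from outside $\Omega_p^-$, at position $s$. Let $\alpha$ be the probability that $\mathrm{cl}(s,s')$ is $p$-large, where $s'$ is the unperturbed outcome. The step is a move of rank $p$ with probability at most $\alpha$. It lands in $W_p$ with probability at least $\sigma\alpha/N$. Summing over steps, the probability $q$ in (b) satisfies $q\ge(\sigma/N)(1-q)$. Hence $q\ge\sigma/(2N)$. □

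#### 3.2.2 Simulating excursions

Let $\mu$ be the stationary measure on $\Omega$, normalized to count visits per unit of expected time. The *length* of a path is the sum of $D$ over its steps. For $u,v\in H_i$, define
$$c_i(u,v)=\mu_u\Pr(\text{the $H_i$-excursion from $u$ ends at }v),$$
and let $\ell_i(u)$ be $\mu_u$ times the expected length of this excursion.

The next lemma says that the hierarchy can treat a whole excursion as one action, however long the excursion lasts.

**Lemma 5** *Let $u\in H_i$, and let $X$ be an $i$-stack ending at the position of $u$. Take weights $w_v\ge0$ for $v\in H_i$, with $w_u=0$. Put*
$$Y_v=w_vX+(e_u-e_v),\qquad \bar w=\sum_vc_i(u,v)w_v .$$
*Then, whenever $t+t_i\le t_0+N$,*
$$L_{t+t_i}(\bar wX)\le\sum_vc_i(u,v)L_t(Y_v)+\theta\ell_i(u)+\epsilon_i\big(\bar w|X|+\ell_i(u)\big).\tag{5}$$

*Proof* We use downward induction on $i$.

For $i=d$, an excursion is a single perturbed action $\phi$. Start from $\mu_u\partial\phi$, and add the expressions $c_d(u,v)Y_v$ in order of position. Each partial sum equals a multiple of a tail plus a multiple of $X$, and the last is $\bar wX$. All these expressions have size at most $\bar w|X|+\ell_d(u)$. Now (2), Lemma 3(b) and at most $N$ applications of Lemma 3(c) give (5).

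Assume (5) at level $i$, and take $u,X,w$ at level $i-1$. We may assume $\bar w>0$. Abbreviate
$$n=n_i,\quad U=U_i,\quad M=M_i,\quad\delta=\frac1{4U},\quad\ell=\ell_{i-1}(u),\quad\Xi=\bar w|X|+\ell .$$

*Step 1: long excursions contribute little.* Let $I$ consist of the members of $H_i\setminus H_{i-1}$ that an $H_{i-1}$-excursion from $u$ can visit. A *jump* from $k\in I$ runs until the first visit to $H_i\setminus\{k\}$. With $c(k)=\sum_{v\ne k}c_i(k,v)$, its endpoint distribution and expected length are
$$Q(k,v)=c_i(k,v)/c(k)\quad(v\ne k),\qquad a(k)=\ell_i(k)/c(k).$$
Put $Q(k,k)=0$. Let $Q_I$ be the restriction of $Q$ to $I$, and let $G=\sum_{j\ge0}Q_I^j$.

By Lemma 4, $|I|\le n$ and $G(k,k)\le n$. The strong Markov property gives $G(v,k)G(k,v')\le G(k,k)G(v,v')$. Thus $G^2\le n^2G$ entrywise, and
$$\binom{U+J}{J}Q_I^U\le G^{J+1}\le n^{2J}G .$$
The binomial coefficient is at least $(2n^2)^J$, so $Q_I^U\le\eta G$.

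Let $\beta_0$ be the restriction of $c_i(u,\cdot)$ to $I$, and let $\beta_j=\beta_0Q_I^j$. Splitting the excursion into jumps, and using the triangle inequality, gives
$$\ell=\ell_i(u)+\sum_{j\ge0}\sum_k\beta_j(k)a(k),\qquad\sum_k\beta_j(k)D(u,k)\le\ell.\tag{6}$$
Let $f(v)$ be the expected weight $w$ at the first visit to $H_{i-1}$ from $v$, with $f=w$ on $H_{i-1}$. The part of $\bar w$ due to excursions with at most $U$ jumps is $w^-=\bar w-\beta_Uf$. We claim that
$$\sum_k\beta_U(k)D(u,k)\le n^2\eta\ell,\qquad\bar w-w^-\le n^2\eta\bar w.\tag{7}$$
For the first bound, $(\beta_0G)(k)$ is at most $n$ times the rate of excursions that visit $k$. Each of these has length at least $D(u,k)$, so $(\beta_0G)(k)D(u,k)\le n\ell$. Sum over $I$. For the second bound, write $f=Gf_0$ on $I$, where $f_0(k)=\sum_{v\in H_{i-1}}Q(k,v)w_v$. Then $\beta_Uf\le\eta\beta_0G^2f_0\le n^2\eta\bar w$.

*Step 2: budgets.* We allot $F_j(v)$ copies of $X$ to a unit of flow at $v$ with $j$ jumps left. On $H_{i-1}$, put $F_j=w$. On $I$, put $F_0=0$. For $j\ge1$, choose $\bar F_j(k)=z2^y$, with integers $y$ and $0\le z\le8U$, such that
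$$(QF_{j-1})(k)\le\bar F_j(k)\le(1+\delta)(QF_{j-1})(k),$$
and put $F_j(k)=(1+\delta)\bar F_j(k)$. For $j\le U$, we have $F_j\le(1+\delta)^{2j}f\le\sqrt e\,f$. The total allotment $w^+=\sum_vc_i(u,v)F_U(v)$ therefore satisfies
$$w^-\le w^+\le\sqrt e\,\bar w\le2w^-,\tag{8}$$
where the last inequality uses (3) and (7).

Fix $t'\ge t$, and let $\xi=L_{t'}(X)\le|X|$. Define
$$Z_j(v)=F_j(v)X+(e_u-e_v),\qquad y_j(v)=L_{t'+3M(t_i+1)j}\big(Z_j(v)\big).$$
For $k\in I$, put $\Gamma_j(k)=D(u,k)+F_j(k)|X|+a(k)$.

*Step 3: two counters simulate a jump.* We show that for $k\in I$ and $1\le j\le U$,
$$y_j(k)\le(Qy_{j-1})(k)+\theta a(k)+\big(F_j(k)-(QF_{j-1})(k)\big)\xi+7M\epsilon_i\Gamma_j(k).\tag{9}$$
Write $\bar F=\bar F_j(k)$, $\Gamma=\Gamma_j(k)$ and $M'=(1+\delta)M$, which is an integer. For integers $0\le r\le M$ and $0\le r'\le M'$, the expression
$$Z[r,r']=\frac rM(e_u-e_k)+\frac{r'}M\bar FX$$
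is an $i$-stack ending at $k$, by (4) and Lemma 4(a). Also, $Z[M,M']=Z_j(k)$.

Let $\psi_v=F_{j-1}(v)/\bar F$, or $\psi_v=0$ if $\bar F=0$. Put $\psi=\sum_vQ(k,v)\psi_v\le1$ and $q=1/(1+\psi)\ge1/2$. For $r,r'\ge1$ and $Q(k,v)>0$, we have the vector identity
$$M(1+\psi_v)Z[r,r']+(e_k-e_v)=MZ[r-1,r']+M\psi_vZ[r,r'-1]+Z_{j-1}(v).$$
Apply (5) at $k$ to the stack $Z[r,r']$, with weights $M(1+\psi_v)$ at these $v$ and zero elsewhere. Bound each resulting term by Lemma 3(c) and this identity. Dividing by $c(k)M(1+\psi)$ gives
$$L'(Z[r,r'])\le qL(Z[r-1,r'])+(1-q)L(Z[r,r'-1])+\frac qM\big((Qy_{j-1})(k)+\theta a(k)\big)+2\epsilon_i\Gamma.\tag{10}$$
Here $L$ is taken at any layer at or above that of $y_{j-1}$, and $L'$ is taken $t_i+1$ layers higher. The error from (5) is at most $\epsilon_i\Gamma$. The error from Lemma 3(c) is at most $12\eta\Gamma\le\epsilon_i\Gamma$, because $\sum_vQ(k,v)D(k,v)\le a(k)$ and $\sum_vQ(k,v)|Z_{j-1}(v)|\le\Gamma$.

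Iterate (10) along a random walk from $(M,M')$. Each step decrements $r$ with probability $q$, and $r'$ otherwise. Stop when a counter reaches zero, which takes at most $3M$ steps. The walk *fails* if $r'$ reaches zero first. Failure requires at least $M'$ decrements of $r'$ in $M+M'$ independent trials, so by Hoeffding's inequality it has probability at most $e^{-\delta^2M/6}\le\eta$.

The expected number of decrements of $r$ thus lies in $[(1-\eta)M,M]$. By Wald's identity, it equals $q$ times the expected number of steps. The third terms of (10) therefore sum to at most $(Qy_{j-1})(k)+\theta a(k)$. Likewise, the expected final value of $r'$ is at most $M'-\psi(1-\eta)M$.

The terminal loss is at most $(r'/M)\bar F\xi$ on success and at most $D(u,k)$ on failure. Its expectation is at most
$$\big(F_j(k)-(QF_{j-1})(k)\big)\xi+\eta\Gamma .$$
The errors in (10) sum to at most $6M\epsilon_i\Gamma$. This proves (9).

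*Step 4: reusing the unspent budget.* Multiply (9) by $\beta_{U-j}(k)$, and sum over $k\in I$ and $1\le j\le U$. The terms in $y$ and in $F$ telescope. On $H_{i-1}$ we have $y_j(v)\le L_t(Y_v)$, and on $I$ we have $y_0(k)\le D(u,k)$. By (6) and $F_j\le2f$,
$$\sum_{j,k}\beta_{U-j}(k)\Gamma_j(k)\le2U\Xi .$$
Writing $B=\sum_vc_{i-1}(u,v)L_t(Y_v)$ and using (7), we obtain
$$\sum_vc_i(u,v)y_U(v)\le B+\theta(\ell-\ell_i(u))+(w^+-w^-)\xi+n^2\eta\ell+14MU\epsilon_i\Xi .$$
Now apply (5) at $u$, regarding $X$ as an $i$-stack, with weights $F_U$. For $t''=t'+3MU(t_i+1)+t_i$, this gives
$$w^+L_{t''}(X)\le B+\theta\ell+E+(w^+-w^-)L_{t'}(X),$$
where $E=n^2\eta\ell+(14MU+2)\epsilon_i\Xi$.

By (8), this recurrence contracts by a factor of at most $1/2$. Apply it $J$ times, starting from $t'=t$. This uses at most $t_{i-1}$ layers and gives
$$w^-L_{t+t_{i-1}}(X)\le B+\theta\ell+E+\eta\bar w|X| .$$
By (7), replacing $w^-$ by $\bar w$ adds at most $n^2\eta\bar w|X|$. The total error is at most $15MU\epsilon_i\Xi\le\epsilon_{i-1}\Xi$. □

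#### 3.2.3 Size of a cover

**Theorem 2** *For $0<\gamma\le1/2$, every communicating SMDP with $N$ states and at most $A$ actions per state has a $\gamma$-cover of size*
$$(A/\gamma)^{O(1)}\,N^{O(\sqrt{\log(N/\gamma)})}.$$
*The implied constants are absolute.*

*Proof* The hierarchy of Sect. 3.1 has this size, because $m\lambda\le\lambda+\sqrt\lambda\log_2N$.

Fix a task, and let $\Lambda$ be the stationary length traveled per unit time on $\Omega$. Consider a commute from $u$ to $v\ne u$ and back. The expected number of visits to $u$ is $\mu_u$ times the expected duration of the commute (Aldous and Fill 2002, Chap. 2). That duration is at least $D(u,v)$, and the transition from $u$ to $v$ occurs at most once. Hence $\mu_u\Pr(v|u)D(u,v)\le1$. Each state has at most $N$ successors, so $\Lambda\le N^3$.

Choose $g\in\Omega$ whose perturbed action $\phi$ satisfies $\mu_gT(\phi)\ge1/N^2$. For each successor $u\ne g$ of $g$, apply Lemmas 4 and 5 with $H_0=\{u,g\}$, $X=e_g-e_u$ and $w_g=1$. The expression $Y_g$ sums to zero, so $L_0(Y_g)\le2\eta|X|$. Also, $c_0(u,g)|X|\le\ell_0(u)\le\Lambda$. By (3) and (5),
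$$c_0(u,g)L_{t_0}(e_g-e_u)\le(2\eta+\theta+2\epsilon_0)\Lambda\le5\theta\Lambda .$$
By stationarity, $c_0(u,g)=c_0(g,u)\ge\mu_g\Pr(u|g)$.

Now form $-\partial\phi=\sum_u\Pr(u|g)(e_g-e_u)$ in decreasing order of position. Every partial sum is the negative of a tail. At most $N$ applications of Lemma 3(c) give
$$\mu_gL_{t_0+N}(-\partial\phi)\le5N\theta\Lambda+12N\eta\Lambda .$$
Select the root entry that combines $\phi$ with the subtask approximating $-\partial\phi$, and let $\nu$ be its flow. By (2), $\phi$ adds at most $\theta\Lambda$ to this bound. The completing default flow adds at most $\eta\Lambda$. Since $13N\eta\le\theta$, we get $\mu_g\,\mathrm{loss}(\nu)\le7N\theta\Lambda$. Finally, $T(\nu)\ge T(\phi)$, so
$$\mathrm{loss}(\nu)/T(\nu)\le7\theta N^6=\gamma .$$
The theorem follows from (1). □

The bisection over the gain can be removed. A *scalar tropical circuit* is an acyclic circuit whose gates are maxima, sums and multiplications by positive constants (Hertrich and Stargalla 2026).

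**Corollary 1** *For every communicating SMDP, a scalar tropical circuit of the size in Theorem 2 takes the rewards of any task as inputs and computes the optimal gain within $\gamma$. The same holds for $(1-\kappa)V^*(s_0)$ in any MDP with rewards in $[0,1]$, any fixed discount factor $\kappa<1$, and any start state $s_0$.*

*Proof* Let $t^*$ be the number of layers, including the root. After scaling the root entries, every entry consists of a fixed flow and at most three composite children, with counts in $[\eta,1/\eta]$.

Working upward, split each subtask into copies indexed by a *nominal duration*. For every entry and every choice of copies of its children, add the duration of the fixed flow to the weighted nominal durations of the children. If the sum is positive, round it up to an integer power of $1+\gamma/(2t^*)$. Assign the entry to the copy with that index.

Every nonzero nominal duration is within a factor $(8/\eta)^{t^*}$ of the duration of some fixed flow. The number of copies and entries is therefore polynomial in the original size, $J$ and $1/\gamma$. Each nominal duration lies between the true duration and $1+\gamma$ times the true duration.

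Compute the largest reward of every copy bottom-up. Divide each root copy's reward by its nominal duration, and take the maximum. The result lies in $[\rho-2\gamma,\rho]$. Replacing $\gamma$ by $\gamma/2$ proves the first claim.

For a discounted MDP, keep the states reachable from $s_0$, and restart at $s_0$ with probability $1-\kappa$ at every step. These dynamics are communicating. Their flows of total mass one and displacement zero are exactly the normalized discounted occupancy measures. Their optimal gain is thus $(1-\kappa)V^*(s_0)$. □

## 4 Related work

Recursive optimality is due to Dietterich (2000), and RDI to Seri and Tadepalli (2002). Mehta et al. (2008) combine these with vector-valued caches, a representation later developed as successor features (Barreto et al. 2017). The hierarchical methods among these take the hierarchy as given, whereas Theorem 2 constructs one. Andre and Russell (2002) and Marthi et al. (2006) obtain hierarchical optimality by giving subtasks the values of their exit states.

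Parr (1998) and Hauskrecht et al. (1998) build caches of policies for regions of the state space. Their general constructions can grow exponentially with the number of exits. Silver and Ciosek (2012) compose option models during planning, and Bouvrie and Maggioni (2012) compress an MDP at several scales. Neither bounds the size of one fixed hierarchy that serves all rewards.

Hertrich and Loho (2024) and Hertrich and Stargalla (2026) prove exponential lower bounds for monotone networks and scalar tropical circuits. The latter include exact bounds for problems with small linear programs. Theorem 1(b) uses the standard decomposition argument of that literature, which goes back to work such as Jerrum and Snir (1982). Corollary 1 rules out such exponential bounds for approximating normalized MDP values.

Several tools in our proof have earlier sources. Observing a chain on nested subsets underlies state reduction (Grassmann et al. 1985). Removing a constant fraction of weakly interacting states in each round is familiar from Laplacian solvers (Kyng et al. 2016). The policy in Lemma 1 adapts the local stopping rule of Lovász and Winkler (1998), and the counters are in the spirit of Morris (1978). The difficulty specific to our setting is that the chain depends on the reward, while the subtasks must be fixed in advance.

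## 5 Conclusions and future work

Every communicating SMDP has a single hierarchy of size $(A/\gamma)^{O(1)}N^{O(\sqrt{\log(N/\gamma)})}$ that is $\gamma$-optimal for all rewards. Subtask caching thus removes the exponential worst case of flat caching, with no dependence on the horizon or on the number of reward features.

The result concerns what caches can represent. It assumes known tabular dynamics, its constants are large, and it is no faster than linear programming on a single task. We have neither obtained size polynomial in $N$, $A$ and $1/\gamma$ nor shown this to be impossible. It is also open whether our bound holds when the result distribution must be invariant from each start state separately.

## References

Aldous, D., & Fill, J. (2002). *Reversible Markov chains and random walks on graphs*. Unfinished monograph.

Andre, D., & Russell, S. (2002). State abstraction for programmable reinforcement learning agents. In *AAAI*.

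Barreto, A., Dabney, W., Munos, R., Hunt, J., Schaul, T., van Hasselt, H., & Silver, D. (2017). Successor features for transfer in reinforcement learning. In *NIPS*.

Bouvrie, J., & Maggioni, M. (2012). Multiscale Markov decision problems: compression, solution, and transfer learning. arXiv:1212.1143.

Dietterich, T. (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research*, *13*, 227–303.

Grassmann, W., Taksar, M., & Heyman, D. (1985). Regenerative analysis and steady state distributions for Markov chains. *Operations Research*, *33*, 1107–1116.

Hauskrecht, M., Meuleau, N., Kaelbling, L., Dean, T., & Boutilier, C. (1998). Hierarchical solution of Markov decision processes using macro-actions. In *UAI*.

Hertrich, C., & Loho, G. (2024). Neural networks and (virtual) extended formulations. arXiv:2411.03006.

Hertrich, C., & Stargalla, M. (2026). Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

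Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the AMS*, *43*, 439–561.

Jerrum, M., & Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, *29*, 874–897.

Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S., & Spielman, D. (2016). Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*.

Lovász, L., & Winkler, P. (1998). Mixing times. In *Microsurveys in discrete probability*. AMS.

Marthi, B., Russell, S., & Andre, D. (2006). A compact, hierarchically optimal Q-function decomposition. In *UAI*.

Mehta, N., Natarajan, S., Tadepalli, P., & Fern, A. (2008). Transfer in variable-reward hierarchical reinforcement learning. *Machine Learning*, *73*, 289–312.

Morris, R. (1978). Counting large numbers of events in small registers. *Communications of the ACM*, *21*, 840–842.

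Parr, R. (1998). Flexible decomposition algorithms for weakly coupled Markov decision problems. In *UAI*.

Puterman, M. (1994). *Markov decision processes*. Wiley.

Seri, S., & Tadepalli, P. (2002). Model-based hierarchical average-reward reinforcement learning. In *ICML*.

Silver, D., & Ciosek, K. (2012). Compositional planning using optimal option models. In *ICML*.
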